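# An Elementary Proof of Sure Screening by Spearman Rank Correlation for Ultrahigh-dimensional Censored Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the sure-screening and rank-consistency properties of the censored Spearman screening procedure of Wang, Yan and Yan. Imputation by the local Kaplan–Meier estimator amounts to drawing neighbouring observations until an uncensored record appears. Simple couplings then show that the imputed distribution is stable and nearly unbiased, and McDiarmid's inequality does the rest. We obtain the bound $O[p(n+1)\exp(-bn^{1-2\tau})]$ for the original estimator and the whole range $0\le\tau<1/2$, with explicit constants. We also specify the smoothing condition, which the original statement leaves open, and the normalization that rank consistency requires. Examples show that neither can be omitted.

## 1 Introduction

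Survival studies in genomics often record far more covariates than subjects, and a marginal screening step usually precedes model fitting. For a complete response, the available methods include sure independence screening (Fan and Lv 2008), sure independent ranking and screening (Zhu et al. 2011) and rank correlation screening (Li et al. 2012). For a censored response, they include quantile-adaptive screening (He, Wang and Hong 2013), censored rank independence screening (Song et al. 2014) and conditional quantile screening (Wu and Yin 2015).

Spearman rank correlation screening for censored data (SRCS$_{\rm cen}$) was introduced by Yan, Tang and Zhao (2017). Their proof concerns an unconditional Kaplan–Meier estimator and relies on the almost-sure expansion of Lo and Singh (1986). The later version by Wang, Yan and Yan (2023), hereafter WYY, uses the local estimator of Beran (1981). Theorem 1 of WYY is our subject. Its difficulty is that each local estimator uses only about $nh$ observations, whereas the asserted exponent involves the full sample size $n$. The closest bound of this kind that we know is due to Ausset, Clémençon and Portier (2019). They treat inverse-probability-weighted averages by linearization and $U$-process inequalities, with a Vapnik–Chervonenkis condition on the kernel.

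Our argument builds on several older ideas. The record scheme below is a randomized form of the redistribution algorithm of Efron (1967). The link between that algorithm, the Kaplan–Meier estimator and inverse weighting is known (Satten and Datta 2001; Strawderman and Baer 2023). Imputation by draws from a risk set appears in Taylor, Murray and Hsu (2002) and Hsu et al. (2006). We count neighbours in the manner of Stone (1977), and apply bounded differences to a kernel estimator as in Devroye (1991). The final three-term decomposition and the Borel–Cantelli step follow Yan, Tang and Zhao (2017).

This article makes the following contributions.

- The proof uses no expansion of the Kaplan–Meier estimator, no consistency result for it and no $U$-statistics. It quotes only the McDiarmid and Dvoretzky–Kiefer–Wolfowitz inequalities.
- It gives a finite-sample bound that holds for every bandwidth, with an exponent free of the bandwidth.
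- It makes the hypotheses explicit. WYY invoke "other conditions in Lemmas", which the text available to us does not list. One smoothing condition takes their place here.

## 2 Screening Procedures

Let $Y$ be the response, $C$ the censoring variable and $\boldsymbol X=(X_1,\ldots,X_p)^\top$ the covariates. We observe $n$ independent copies of $(\boldsymbol X,Y^*,\delta)$, where $Y^*=Y\wedge C$ and $\delta=I(Y\le C)$. Let $F$ and $F_k$ be the distribution functions of $Y$ and $X_k$. The marginal utility is
$$\omega_k=E\{F_k(X_k)F(Y)\}-1/4 .$$

Fix $k$, a bounded compactly supported kernel $K$ and a nonrandom bandwidth $h$. The Nadaraya–Watson weights are
$$B_{nj}(x)=K\Big(\frac{x-X_{kj}}h\Big)\Big/\sum_{l=1}^nK\Big(\frac{x-X_{kl}}h\Big),$$
with $0/0=0$ throughout. After rescaling $K$ and $h$ by constants, we may assume that $0\le K\le1$ and that $K$ vanishes outside $[-1,1]$. The local estimators of $G(y\mid x)={\rm pr}(C\ge y\mid X_k=x)$ and $F(y\mid x)={\rm pr}(Y\le y\mid X_k=x)$ are
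$$\widehat G(y\mid x)=\prod_{l:\,Y_l^*\le y,\ \delta_l=0}\Big\{1-\frac{B_{nl}(x)}{\sum_jI(Y_j^*\ge Y_l^*)B_{nj}(x)}\Big\},\qquad 
\widehat F_n(y\mid x)=\sum_{j=1}^n\frac{\delta_jB_{nj}(x)}{\widehat G(Y_j^*\mid x)}I(Y_j^*\le y).$$

Subject $i$ receives an imputation measure $\mu_i$. It is the unit mass at $Y_i^*$ when $\delta_i=1$, and
$$\mu_i(dy)=\frac{I(y>Y_i^*)\,d\widehat F_n(y\mid X_{ki})}{1-\widehat F_n(Y_i^*\mid X_{ki})}$$
when $\delta_i=0$. Let $\widehat F_k$ be the empirical distribution function of $X_k$. In this notation, the estimators of WYY are
$$\widehat F_n(y)=\frac1n\sum_{i=1}^n\mu_i(-\infty,y],\qquad 
\widehat\omega_k=\frac1n\sum_{i=1}^n\widehat F_k(X_{ki})\int\widehat F_n\,d\mu_i-\frac14 ,$$
and the screening set is $\widehat{\mathcal A}=\{k:|\widehat\omega_k|\ge cn^{-\tau}\}$.

We now describe $\mu_i$ by a sampling scheme. A *mark* is a pair $(z,d)$ with $d\in\{0,1\}$, and the *blank* mark is $(-\infty,0)$. In a sequence of marks, a *record* is the initial mark or any mark whose value $z$ exceeds all earlier values. The *output* is the value of the first record with $d=1$, or $+\infty$ if there is none.

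The *window* of subject $i$ is $W_i=\{j:|X_{kj}-X_{ki}|\le h\}$, and its size is $N_i\ge1$. Choose $j$ uniformly from $W_i$. Report $(Y_j^*,\delta_j)$ with probability $K\{(X_{ki}-X_{kj})/h\}$, and report a blank otherwise. Let $P_i$ be the law of the reported mark.

**Proposition 1.** *Suppose that no censored value is tied with another observed value. Start from the mark $(Y_i^*,\delta_i)$ and continue with independent draws from $P_i$. Then $\mu_i$ is the law of the output, restricted to $\mathbb R$.*

All proofs are in the Appendix.

## 3 Theoretical Properties

Let $\mathcal D$ be the set of indices $k$ for which ${\rm pr}(Y\le y\mid\boldsymbol X)$ depends on $X_k$ for some $y$. Put
$$\Delta_n=\min_{k\in\mathcal D}|\omega_k|-\max_{k\notin\mathcal D}|\omega_k|,$$
and define $\widehat\Delta_n$ in the same way from the $\widehat\omega_k$. The distribution of the data may change with $n$, but the constants below do not. We use the following conditions.

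**(C1)** $\min_{k\in\mathcal D}|\omega_k|>2cn^{-\tau}$, where $c>0$ and $0\le\tau<1/2$.

**(C2)** $\Delta_n\ge c_1n^{-\kappa}$, where $c_1>0$ and $\kappa>0$.

**(C3)** For every $k$, $Y$ and $C$ are conditionally independent given $X_k$, and $G(y\mid x)$ is continuous in $y$. Censored values lie below $b_H$ almost surely, and ${\rm pr}(b_H\le Y\le C\mid X_k=x)\ge\lambda_1>0$ for all $k$ and $x$.

Conditions (C1) and (C2) are those of WYY. Our (C3) follows from theirs when $b_H$ is the maximum follow-up time. WYY do not define $b_H$, but this is its definition in Yan, Tang and Zhao (2017), and it agrees with Condition (C6′) of He, Wang and Hong (2013). Taken literally, that definition forces an atom of $Y$ at $b_H$. We therefore allow atoms, and we also allow uncensored values above $b_H$, which admits continuous responses. The derivative bounds that WYY impose on $G$ are not needed in (C3).

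It remains to measure the effect of smoothing. For an interval $J\subset\mathbb R$, let $H_{kd}(J\mid x)={\rm pr}(Y^*\in J,\delta=d\mid X_k=x)$. Write $E_x$ for expectation given $|X_k-x|\le h$, and put
$$m_k(x)=E_xK\Big(\frac{x-X_k}h\Big),\qquad 
\eta_k(x)=\sup_{J,d}\Big|E_x\Big[K\Big(\frac{x-X_k}h\Big)\{H_{kd}(J\mid X_k)-H_{kd}(J\mid x)\}\Big]\Big|.$$
Fix any constant $\theta\in(0,1]$, set $r=\theta\lambda_1$, and define
$$\beta_k=E\eta_k(X_k)+E(1/N_1)+{\rm pr}\{m_k(X_k)<\theta\}.$$
The first term is the usual kernel bias, and the second is typically of order $1/(nh)$. The third accounts for windows on which the kernel nearly vanishes, and is zero for the uniform kernel. Our smoothing condition is

**(C4)** $\max_{k\le p}\beta_k=o(n^{-\tau})$.

**Theorem 1.** (i) (Sure-Screening Property) *Let $c>0$ and $0\le\tau<1/2$, and put $b=r^2c^2/35000$. Under (C3) and (C4), for all large $n$,*
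$${\rm pr}\Big(\max_{1\le k\le p}|\widehat\omega_k-\omega_k|\ge cn^{-\tau}\Big)\le8p(n+1)\exp(-bn^{1-2\tau}).$$
*If (C1) also holds, then*
$${\rm pr}(\mathcal D\subset\widehat{\mathcal A})\ge1-8|\mathcal D|(n+1)\exp(-bn^{1-2\tau}).$$

(ii) (Rank Consistency) *Assume (C2), (C3), and (C4) with $\kappa$ in place of $\tau$. If $\kappa<1/2$ and $\log p=o(n^{1-2\kappa})$, then, almost surely, $n^\kappa(\widehat\Delta_n-\Delta_n)\to0$ and*
$$\liminf_{n\to\infty}n^\kappa\Big(\min_{k\in\mathcal D}|\widehat\omega_k|-\max_{k\notin\mathcal D}|\widehat\omega_k|\Big)\ge c_1>0 .$$

By part (ii), almost surely every active predictor outranks every inactive one for all large $n$. WYY display this conclusion as $\liminf\widehat\Delta_n>0$. Part (ii) gives $\liminf\widehat\Delta_n=\liminf\Delta_n$, so it proves that display whenever $\liminf\Delta_n>0$ and shows that it is false otherwise.

Both parts follow from one inequality, which does not require (C4).

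**Theorem 2.** (Finite-Sample Bound) *Under (C3), for all $n$, $k$, $h>0$ and $\varepsilon>0$,*
$${\rm pr}\big(|\widehat\omega_k-\omega_k|>18\beta_k/r^2+4\varepsilon\big)\le8(n+1)\exp(-nr^2\varepsilon^2/545).$$

Condition (C4) holds under ordinary smoothness assumptions.

**Proposition 2.** *Let $h\to0$. Suppose that $X_k$ has a density $f_k$ and that $H_{kd}(J\mid x)$ is Lipschitz in $x$. All bounds assumed here are uniform in $k$, $n$, $J$ and $d$. For a suitable constant $\theta$, the following hold.*

(a) *Suppose that $\sup f_k/\inf f_k\le M$ on $[x-h,x+h]$ for all $x$ outside a set of $F_k$-probability $O(h)$. Then, for every $R>0$,*
$$\beta_k\le O(h)+{\rm pr}(|X_k|>R)+(2R/h+1)/n .$$

(b) *Suppose that $f_k$ is supported on a compact interval, where it is Lipschitz and bounded away from zero and infinity. If $K$ is symmetric and $H_{kd}(J\mid\cdot)$ has a bounded second derivative, then $\beta_k=O\{h^2+1/(nh)\}$.*

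By (a), the single choice $h=n^{-1/2}$ gives (C4) for every $\tau<1/2$, both for standard normal covariates and for densities bounded above and below on an interval. By (b), the order $h=n^{-1/5}$ used in the simulations of WYY gives (C4) for $\tau<2/5$.

## 4 Examples

The following examples explain the three points at which we have made the statement of WYY precise. In each, $K$ is the uniform kernel, $X_1$ and $X_2$ are independent ${\rm Unif}(0,1)$ variables, and $C$ has a smooth density and is independent of everything else.

**Example 1** (*Smoothing*). Let $Y=1+X_1$. Let $C$ put mass $3/4$ on $(0,1)$ and mass $1/4$ on $(2,3)$. Then $\omega_1=1/12$ and $\omega_2=0$. Conditions (C1)–(C3) hold with $\tau=0$, $c=1/30$ and $b_H=1$.

If $h=1$, each censored response is imputed from the empirical law of all uncensored responses. Hence $\widehat\omega_1\to1/48<c$, and the active predictor is discarded. The same happens for any bandwidth when the first covariate is rescaled to $hX_1$.

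If $h=n^{-3}$, then with probability tending to one all windows are singletons, so that $\mu_i=0$ for censored subjects. Hence $\widehat\omega_k\to(\omega_k+1/4)/16-1/4$ in probability, and the inactive predictor is ranked first. Thus (C4) cannot be dropped from either part of Theorem 1.

**Example 2** (*Censoring beyond $b_H$*). Let $C$ be supported on $[1,2]$. According to a fair coin, let $Y$ be an independent ${\rm Unif}(0,1)$ variable or $3+X_1$. The inequality in (C3) holds with $b_H=1/2$, but censoring occurs above $b_H$. Here $\omega_1=1/48$. Replacing $3+X_1$ by $4-X_1$ gives $\omega_1=-1/48$ and leaves the law of the data unchanged. No estimator is consistent in both models.

**Example 3** (*A shrinking gap*). Let $(X_1,Y)$ be independent of $X_2$, with density $1+n^{-\kappa}(2x-1)(2y-1)$ on the unit square, where $0<\kappa<1/2$. Let $C$ be supported on $[2,3]$, and take $b_H=1/2$ and $h=n^{-1/2}$. All hypotheses of Theorem 1(ii) hold, and $\Delta_n=n^{-\kappa}/36$. Therefore $\widehat\Delta_n\to0$ almost surely, and the factor $n^\kappa$ is needed.

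## 5 Conclusion

Local Kaplan–Meier imputation is a search for the first uncensored record. Under (C3), the search typically ends after a few draws, so an observation has influence of order $1/N_i$ on the imputation for a neighbour $i$. These influences sum to a constant. This explains why SRCS$_{\rm cen}$ concentrates at the complete-data rate and why the bandwidth enters only through the bias. We have not tried to optimize the constants.

## Appendix

Fix $k$. Write $X$ and $X_i$ for $X_k$ and $X_{ki}$, and drop $k$ from $\beta_k$, $\eta_k$, $m_k$ and $H_{kd}$. Let $\|\cdot\|$ denote the supremum norm. We use two standard inequalities.

- (McDiarmid 1989) Let $U$ be a function of $n$ independent variables that changes by at most $\gamma$ when one of them is changed. Then ${\rm pr}(U-EU>\varepsilon)$ and ${\rm pr}(U-EU<-\varepsilon)$ are each at most $\exp\{-2\varepsilon^2/(n\gamma^2)\}$.
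- (Dvoretzky–Kiefer–Wolfowitz; Massart 1990) ${\rm pr}(\|\widehat F_k-F_k\|>\varepsilon)\le2\exp(-2n\varepsilon^2)$.

**Proof of Proposition 1.** The claim is immediate if $\delta_i=1$ or if $P_i$ produces only blanks. Otherwise, delete the blank draws. The remaining draws select subject $j$ with probability $w_j=B_{nj}(X_i)$. Let $y_{\max}$ be the largest observed value with positive weight, and let $R_l=\sum_jw_jI(Y_j^*>Y_l^*)$.

First take the initial mark to be blank. For $y\le y_{\max}$, let $g(y)$ be the expected number of draws made while there is no output yet and the latest record is below $y$. Subject $j$ becomes a record, no later than the output, with probability $w_jg(Y_j^*)$. After a censored record $l$, the next record takes $1/R_l$ draws on average. Hence
$$g(y)=1+\sum_{l:\,\delta_l=0,\ Y_l^*<y}\frac{w_l\,g(Y_l^*)}{R_l},\qquad\text{so that}\qquad g(y)=\prod_{l:\,\delta_l=0,\ Y_l^*<y}\Big(1+\frac{w_l}{R_l}\Big).$$
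At an uncensored value, this product is $1/\widehat G(y\mid X_i)$. The output therefore has distribution function $\widehat F_n(\cdot\mid X_i)$ on $\mathbb R$.

Now put $u=Y_i^*$. If $u\ge y_{\max}$, both measures in the proposition are zero. Otherwise, the event that the output exceeds $u$ has probability $1-\widehat F_n(u\mid X_i)>0$. This event is determined by the draws that precede the first value above $u$, and these are independent of the rest of the sequence. On the event, the output is the one that the initial mark $(u,0)$ would give. Conditioning on the event yields $\mu_i$. ∎

From now on assume (C3). Since $G$ is continuous, Proposition 1 applies almost surely. We consider only samples whose censored values lie below $b_H$. Call a mark *terminal* if $d=1$ and $z\ge b_H$. Such a mark exceeds every censored value, so the output occurs no later than the first terminal mark.

Fix a measurable function $a:\mathbb R\to[0,1]$ and $t\in(-\infty,\infty]$. Let $V_i$ be the probability, given the data, that the output for subject $i$ is finite and at most $t$. This is defined for tied samples as well. Put
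$$A_n(t)=\frac1n\sum_{i=1}^na(X_i)V_i,\qquad A(t)=E\{a(X)I(Y\le t)\}.$$
Let $\rho_i$ be the $P_i$-probability of a terminal mark, and let $\chi_i=\min(1,4\rho_i/r)$. Then $U^-\le A_n(t)\le U^+$, where
$$U^-=\frac1n\sum_{i=1}^na(X_i)\chi_iV_i,\qquad U^+=\frac1n\sum_{i=1}^na(X_i)\{1-\chi_i(1-V_i)\}.$$

**Lemma 1.** *Changing one observation changes each of $U^\pm$ by at most $33/(rn)$.*

*Proof.* Subjects whose covariates lie in an interval $J$ of length $h$ all belong to each other's windows. Hence
$$\sum_{i:\,X_i\in J}1/N_i\le1. \tag{1}$$
Change observation $j$, and use primes for the new sample. Let $i\ne j$. Deleting the old observation and inserting the new one shows that the total variation distance $e_i$ between $P_i$ and $P_i'$ satisfies
$$e_i\le I(|X_i-X_j|\le h)/N_i+I(|X_i-X_j'|\le h)/N_i' .$$
By (1), $\sum_{i\ne j}e_i\le4$.

Couple the draws from $P_i$ and $P_i'$ in independent pairs, each disagreeing with probability $e_i$. The outputs agree unless a disagreement occurs at or before the first terminal mark of the unprimed sequence. Thus, when $\rho_i>0$,
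$$|V_i-V_i'|\le\sum_{s\ge1}(1-\rho_i)^{s-1}e_i=e_i/\rho_i .$$
Since $\chi_i\le4\rho_i/r$ and $|\rho_i-\rho_i'|\le e_i$, in all cases
$$|\chi_iV_i-\chi_i'V_i'|\le\chi_i|V_i-V_i'|+|\chi_i-\chi_i'|\le8e_i/r .$$
The same bound holds with $1-V_i$ in place of $V_i$. The $j$th summand changes by at most one, so the total change is at most $(1+32/r)/n\le33/(rn)$. ∎

**Lemma 2.** $|EU^\pm-A(t)|\le5\beta/r^2$.

*Proof.* Condition on observation 1, with $X_1=x$, and on the index set $W_1$, of size $N$. Denote the conditional expectation by $E_1$. The other $N-1$ members of the window are independent, with the law of $(X,Y^*,\delta)$ given $|X-x|\le h$. Let $\bar P$ be the law of the mark obtained from one such observation by keeping it with probability $K\{(x-X)/h\}$ and blanking it otherwise. For all intervals $J\subset\mathbb R$ and both values of $d$,
$$|\bar P(J\times\{d\})-m(x)H_d(J\mid x)|\le\eta(x). \tag{2}$$
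In Steps 1–3, assume that $m(x)\ge\theta$. By (C3), a mark from $\bar P$ is then terminal with probability at least $r$.

*Step 1: the factor $\chi_1$.* The variable $N\rho_1$ is at least a sum of $N-1$ independent $[0,1]$-valued variables, each with mean at least $r$. For $N\ge2$, this sum has mean at least $Nr/2$ and variance at most $N/4$. Chebyshev's inequality gives
$$E_1(1-\chi_1)\le E_1I(\rho_1<r/4)\le4/(r^2N). \tag{3}$$
This bound is trivial for $N=1$.

*Step 2: fresh draws.* Compare the actual draws with an ideal sequence of independent marks from $\bar P$, using the same initial mark. Let $T$ be the time of the first terminal draw in the ideal sequence. It is geometric, so $E_1T\le1/r$ and $E_1T(T+1)/2\le1/r^2$.

Choose the uniform indices $j_1,j_2,\ldots\in W_1$ independently of the ideal sequence. Let $\sigma$ be the first $s$ with $j_s\in\{1,j_1,\ldots,j_{s-1}\}$. The event $\sigma=s$ has probability at most $s/N$. Given the indices, the actual draws before time $\sigma$ are independent with law $\bar P$, so we may couple them to equal the ideal draws. The outputs then differ only if $\sigma\le T$. Since $\sigma$ and $T$ are independent, this has probability at most
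$$E_1\sum_{s\le T}s/N\le1/(r^2N). \tag{4}$$

*Step 3: the ideal output.* For $u<b_H$, let $Q(u)={\rm pr}(Y\le t\mid Y>u,X=x)$, a nonincreasing function of $u$. Put $\phi(z,1)=I(z\le t)$ and $\phi(z,0)=Q(z)$. Conditional independence of $Y$ and $C$ gives $\phi(Y^*,\delta)={\rm pr}(Y\le t\mid Y^*,\delta,X=x)$, and
$$E\{I(Y^*>u)\phi(Y^*,\delta)\mid X=x\}={\rm pr}(C>u,\ u<Y\le t\mid X=x)=Q(u)\,{\rm pr}(Y^*>u\mid X=x). \tag{5}$$

Follow the value of $\phi$ at the latest record of the ideal sequence until the output occurs. It starts at $\phi(Y_1^*,\delta_1)$ and ends, after at most $T$ draws, at $I(\text{output}\le t)$. When the latest record is $(u,0)$, a blank leaves this value unchanged, and any other draw $(z,d)$ changes it by
$$\psi_u(z,d)=I(z>u)\{\phi(z,d)-Q(u)\}.$$
By (5), $E\{\psi_u(Y^*,\delta)\mid X=x\}=0$.

Now $\psi_u(z,1)=I(u<z\le t)-Q(u)I(z>u)$. Also, $-\psi_u(\cdot,0)$ is nondecreasing on $(-\infty,b_H)$ with values in $[0,1]$, so it is an average of indicators of intervals. Hence (2) gives $|\int\psi_u\,d\bar P|\le3\eta(x)$ for every $u$. Summing over the draws, the expected total change is at most $3\eta(x)E_1T$ in absolute value. Together with (4), this gives
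$$|E_1V_1-\phi(Y_1^*,\delta_1)|\le3\eta(x)/r+1/(r^2N). \tag{6}$$

Finally, when $m(x)<\theta$, bound the left sides of (3) and (6) by one. Since $a(X_1)\phi(Y_1^*,\delta_1)$ has expectation $A(t)$, symmetry among the subjects yields
$$\begin{aligned}|EU^\pm-A(t)|&\le E(1-\chi_1)+|EA_n(t)-A(t)|\\&\le2\,{\rm pr}\{m(X)<\theta\}+\frac5{r^2}E(1/N_1)+\frac3rE\eta(X)\le\frac{5\beta}{r^2}.\qquad∎\end{aligned}$$

**Lemma 3.** ${\rm pr}(\|A_n-A\|>6\beta/r^2+\varepsilon)\le4n\exp(-nr^2\varepsilon^2/545)$.

*Proof.* Apply McDiarmid's inequality to the upper tail of $U^+$ and the lower tail of $U^-$. By Lemmas 1 and 2, and since $33^2/2<545$, for every $t$,
$${\rm pr}\{|A_n(t)-A(t)|>5\beta/r^2+\varepsilon\}\le2\exp(-nr^2\varepsilon^2/545).$$
By Fatou's lemma, the same bound holds for the left limits at $t$.

Let $t_0=-\infty$, $t_n=\infty$ and $t_l=\inf\{t:F(t)\ge l/n\}$ for $0<l<n$. Both $A_n$ and $A$ are nondecreasing and vanish at $-\infty$, and $A(t_l-)-A(t_{l-1})\le1/n$. Thus $\|A_n-A\|$ exceeds the largest discrepancy at the $2n$ arguments $t_l$ and $t_l-$, $1\le l\le n$, by at most $1/n$. A union bound and the inequality $1/n\le E(1/N_1)\le\beta$ complete the proof. ∎

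**Proof of Theorem 2.** By Proposition 1, the choice $a=1$ gives $A_n=\widehat F_n$ almost surely, and $A=F$. Now let $A_n$ and $A$ correspond to $a=F_k$. Then $\omega_k+1/4=\int F\,dA$, and
$$\widehat\omega_k-\omega_k=\frac1n\sum_{i=1}^n(\widehat F_k-F_k)(X_i)\int\widehat F_n\,d\mu_i+\int(\widehat F_n-F)\,dA_n+\int F\,d(A_n-A).$$
Each $\mu_i$ has mass at most one. By Fubini's theorem, the last term equals
$$\int\{(A_n-A)(\infty)-(A_n-A)(y-)\}\,dF(y).$$
Therefore
$$|\widehat\omega_k-\omega_k|\le\|\widehat F_k-F_k\|+\|\widehat F_n-F\|+2\|A_n-A\|.$$
Apply the Dvoretzky–Kiefer–Wolfowitz inequality to the first norm and Lemma 3 to the other two. The right side is at most $18\beta/r^2+4\varepsilon$ outside an event of probability at most $(8n+2)\exp(-nr^2\varepsilon^2/545)$. ∎

**Proof of Theorem 1.** (i) By (C4), $18\max_k\beta_k/r^2<cn^{-\tau}/2$ for all large $n$. Theorem 2 with $\varepsilon=cn^{-\tau}/8$ then gives, for every $k$,
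$${\rm pr}(|\widehat\omega_k-\omega_k|\ge cn^{-\tau})\le8(n+1)\exp(-bn^{1-2\tau}).$$
Summing over $k\le p$ proves the first bound. Under (C1), an active index $k$ is discarded only if $|\widehat\omega_k-\omega_k|\ge cn^{-\tau}$. Summing over $k\in\mathcal D$ proves the second bound.

(ii) Apply the first bound with $\tau=\kappa$ and an arbitrary rational $c>0$. Since $\log p=o(n^{1-2\kappa})$ and $\kappa<1/2$, the probabilities are summable in $n$. By the Borel–Cantelli lemma, $n^\kappa\max_k|\widehat\omega_k-\omega_k|\to0$ almost surely. The claim follows from $|\widehat\Delta_n-\Delta_n|\le2\max_k|\widehat\omega_k-\omega_k|$ and (C2). ∎

**Proof of Proposition 2.** (a) The Lipschitz condition gives $\eta(x)=O(h)$. Outside the exceptional set, $m(x)\ge(2M)^{-1}\int K$, and we take this constant as $\theta$. Cover $[-R,R]$ by at most $2R/h+1$ intervals of length $h$. By symmetry and (1),
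$$E(1/N_1)=\frac1nE\sum_{i=1}^n1/N_i\le{\rm pr}(|X|>R)+(2R/h+1)/n .$$

(b) The same covering argument gives $E(1/N_1)=O\{1/(nh)\}$. For small $h$ and every $x$ in the support, at least one of $[x-h,x]$ and $[x,x+h]$ lies in the support. Since $K$ is symmetric, $m(x)$ is then bounded below by a positive constant $\theta$. If $x$ is at distance at least $h$ from the endpoints, Taylor's formula and $\int vK(v)\,dv=0$ give
$$\int K(v)\{H_d(J\mid x-hv)-H_d(J\mid x)\}f_k(x-hv)\,dv=O(h^2),$$
so $\eta(x)=O(h^2)$. The remaining values of $x$ have probability $O(h)$ and satisfy $\eta(x)=O(h)$. ∎
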